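\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Post}{\mathbf{Post}}
\newcommand{\Reach}{\mathbf{Reach}}
\newcommand{\AS}{\preceq_{\mathcal{AS}}}
\newcommand{\Ns}{N^{\mathrm{sc}}}
\newcommand{\Nc}{N^{\mathrm{ca}}}

\begin{document}

\begin{abstract}
Symbolic models of networked control systems are often built by abstracting the plant once and attaching the network afterwards. We determine which abstractions can be reused in this way. We consider a finite abstraction, a plant with finitely many inputs, time-stamped state measurements, and a zero-order hold that sends no acknowledgments. The abstraction is called valid over a network if some interface at the controller, with unrestricted memory, makes the plant imitate it for each realization of the delays. We prove that it is valid over all networks if and only if its inputs can be translated by a static map and its states are related to those of the plant by what we call a network relation. For partition-based abstractions and temporal logic specifications that may refer to the delays, feedback refinement, up to a renaming of inputs and on an invariant set, turns out to be necessary as well as sufficient. Constant delays behave very differently: the sets of delays $d$ at which one finite nondeterministic system is a valid abstraction of another are exactly the sets decidable in time $2^{O(d)}$. For finite systems and any infinite class of networks with constant sensor delays, validity over the whole class is NP-complete if the actuator jitter is unbounded on the class, and undecidable if it is bounded.
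\end{abstract}

\title[Network-Independent Symbolic Abstractions]{Network-Independent Symbolic Abstractions: Characterization and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
In a networked control system (NCS), the sensors, the controller, and the actuators exchange packets. These packets are delayed by varying amounts, overtake each other, and are rejected when newer ones have already arrived. When the objective is a logical specification, such as a formula of linear temporal logic (LTL), the established approach is to replace the NCS by a finite \emph{symbolic model}, to synthesize a controller for that model, and to refine it to the concrete system \cite{Tab09,BPD12}.

Zamani, Mazo, Khaled, and Abate \cite{ZMKA} made this approach modular. They abstract the plant alone, by any available method, and then attach the network through a map $\mathcal{L}$, so that one abstraction serves every network. The map $\mathcal L$ is known to preserve alternating simulation relations that apply the same input to both systems \cite[Subsection 5.1]{ZMKA}, and to preserve feedback refinement relations \cite{RWR17,KRZ16}. The main theorem of \cite{ZMKA} is stated for arbitrary alternating simulation relations, but it fails in that generality (Example \ref{ex:toggle}). Moreover, a relation between two networked models involves packets that the controller cannot see, and \cite{ZMKA} refines controllers only after prolonging all delays to constant values. The question underlying the modular approach has therefore remained open: \emph{which abstractions of a plant can be used regardless of the network?}

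We answer this question for finite abstractions of plants with finitely many inputs, when state measurements carry time stamps and commands reach a zero-order hold (ZOH) without acknowledgment. We call an abstraction valid over a network if some interface at the controller makes the plant imitate it for each realization of the delays. The interface may have infinite memory and may be redesigned for every network. The \emph{jitter} of a channel is its largest delay minus its smallest. Our results are as follows.
\begin{itemize}
\item[(i)] An abstraction is valid over all networks if and only if there is a \emph{network relation}, whose input map is static (Theorem \ref{thm:char}). The plant may be nondeterministic, and its state set is arbitrary.
\item[(ii)] A partition-based abstraction is sound over all networks, for LTL specifications that may refer to the delays, if and only if its quantizer is a feedback refinement relation on an invariant set after a renaming of inputs (Theorem \ref{thm:frr}). Nothing is assumed about how the concrete controller is obtained.
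\item[(iii)] For a pair of finite nondeterministic systems, the set of constant delays $d$ at which the abstraction is valid can be any set decidable in time $2^{O(d)}$, and no other (Theorem \ref{thm:spec}).
\item[(iv)] For finite systems, validity over an infinite class of networks with constant sensor delays is NP-complete if the actuator jitter is unbounded on the class, and undecidable otherwise (Theorem \ref{thm:dich}).
\end{itemize}
Thus jitter is what makes network independence a checkable property of the abstraction. For nondeterministic systems, removing the jitter by prolongation leaves no decidable exact criterion.

\section{Notations and Basic Concepts}
\subsection{Notations}
We write $\N=\{1,2,\ldots\}$, $\N_0=\N\cup\{0\}$, and $[i;j]$ for the set of integers from $i$ to $j$. A map between alphabets is applied to words letter by letter. Outputs lie in a metric space $(Y,\mathsf d)$.

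\subsection{Systems and relations}
\begin{definition}
A \emph{system} $S$ consists of a state set $X$, an initial state, a nonempty input set $U$, nonempty successor sets $\Post_u(x)\subseteq X$ for all $x\in X$ and $u\in U$, and an output map $H:X\to Y$. It is \emph{finite} if $X$ and $U$ are finite, and \emph{deterministic} if all successor sets are singletons.
\end{definition}
A \emph{run} under a finite or infinite word $u_0u_1\cdots$ is a state sequence with $x_{t+1}\in\Post_{u_t}(x_t)$. Two runs of equal length are \emph{$\varepsilon$-close} if their outputs are at distance at most $\varepsilon$ at every position, endpoints included.

Throughout the paper, the \emph{abstraction} $S_a$ is a finite system with states $p\in X_a$, initial state $p_0$, and inputs $a\in U_a$. The \emph{plant} $S_b$ has an arbitrary set of states $x\in X_b$, initial state $x_0$, and a \emph{finite} set of inputs $b\in U_b$. For instance, $S_b$ can be a sampled differential equation with disturbances. A precision $\varepsilon\ge0$ is fixed.

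\begin{definition}[\cite{AHKV98,PT09}]
We write $S_a\AS^\varepsilon S_b$ if there is a relation $R\subseteq X_a\times X_b$ containing $(p_0,x_0)$ such that every $(p,x)\in R$ satisfies $\mathsf d(H_a(p),H_b(x))\le\varepsilon$ and
\[
\forall a\in U_a\ \ \exists b\in U_b\ \ \forall x'\in\Post_b(x)\ \ \exists p'\in\Post_a(p):\quad (p',x')\in R .
\]
Such an $R$ is an \emph{alternating $\varepsilon$-approximate simulation relation}.
\end{definition}
The systems of \cite{ZMKA} may have several initial states. In that case each initial state of $S_a$ must be related to some initial state of $S_b$.

\section{Models of Networks and of Controller Refinement}
\subsection{Networks}
A \emph{network} is a tuple $N=(\Ns_{\min},\Ns_{\max},\Nc_{\min},\Nc_{\max})\in\N_0^4$ of lower and upper bounds on the sensor-to-controller and controller-to-actuator delays. Its \emph{sensor jitter} is $\Ns_{\max}-\Ns_{\min}\ge0$, and its \emph{actuator jitter} is $\Nc_{\max}-\Nc_{\min}\ge 0$. Let $\T$ be the set of integers $t\ge-\Nc_{\max}$. A \emph{delay pattern} is a pair of nondecreasing maps $\rho:\T\to\N_0$ and $\sigma:\N_0\to\T$ with
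\begin{equation}\label{eq:pattern}
\begin{gathered}
\max\{0,t-\Ns_{\max}\}\le\rho(t)\le\max\{0,t-\Ns_{\min}\},\\
t-\Nc_{\max}\le\sigma(t)\le t-\Nc_{\min}.
\end{gathered}
\end{equation}
At each time $t\in\T$, a \emph{controller} receives the measurement $(\rho(t),x_{\rho(t)})$ and then sends a command $u_t$, which may be any function of the measurements received so far. For $t\ge0$ the system moves to some $x_{t+1}\in\Post_{u_{\sigma(t)}}(x_t)$. The controller does not observe $\sigma$.

The values $\rho(t)$ and $\sigma(t)$ are the indices of the newest packets that have arrived. This is the network of \cite[Section 4]{ZMKA}, with out-of-order arrivals, message rejection, and bounded dropouts. Our start-up is different: the controller knows the initial state and begins to send $\Nc_{\max}$ samples early, so that the ZOH is never empty (see Remark \ref{rem:start}).

\subsection{Refinement interfaces}
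\begin{definition}\label{def:int}
An \emph{interface} over $N$ acts twice at each time $t\in\T$. It first reads the measurement $(\rho(t),x_{\rho(t)})$ and returns a \emph{report} $\hat p_t\in X_a$. It then reads a symbolic command $a_t\in U_a$ and returns a command $b_t\in U_b$. Each answer is an arbitrary function of everything read so far.

An \emph{execution} consists of a delay pattern, a sequence $(a_t)_{t\in\T}$, and a resulting run $(x_t)$ of $S_b$ from $x_0$ under $(b_{\sigma(t)})$. The interface is \emph{correct} if every execution admits a run $(p_t)$ of $S_a$ from $p_0$ under $(a_{\sigma(t)})$ that is $\varepsilon$-close to $(x_t)$ and satisfies $p_{\rho(t)}=\hat p_t$ for all $t\in\T$. We call $S_a$ \emph{valid over $N$} if a correct interface exists.
\end{definition}

Connecting any controller of $S_a$ to a correct interface gives a controller of $S_b$. Each of its closed-loop runs is $\varepsilon$-close to a closed-loop run of $S_a$ with the \emph{same} delay pattern. Hence all guarantees carry over with precision $\varepsilon$, including those that are conditional on the behavior of the network.

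Over the network with zero delays, validity is the same as $S_a\AS^\varepsilon S_b$. Indeed, a relation tells the interface what to answer, and conversely the pairs $(\hat p_t,x_t)$ that occur in executions of a correct interface form such a relation.

\section{Symbolic Models Valid over All Networks}\label{sec:char}
Let $\psi:U_a\to U_b$. Denote by $\Reach^\ell_\psi(x)$ the set of endpoints of runs from $x$ under the words $\psi(w)$, $w\in U_a^\ell$. We say that $p'$ \emph{covers} $(p,x,\ell,x')$ if, for every $w\in U_a^\ell$ and every run of $S_b$ from $x$ to $x'$ under $\psi(w)$, there is an $\varepsilon$-close run of $S_a$ from $p$ to $p'$ under $w$.

\begin{definition}\label{def:rel}
Let $K\in\N\cup\{\infty\}$. A \emph{network relation of order $K$} consists of a map $\psi:U_a\to U_b$ and a set $R\subseteq X_a\times X_b$ containing $(p_0,x_0)$, with the following property. For every $(p,x)\in R$, every integer $1\le\ell\le K$, and every $x'\in\Reach_\psi^\ell(x)$, some $p'$ with $(p',x')\in R$ covers $(p,x,\ell,x')$.
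\end{definition}

For $K=1$ this is alternating simulation with two dependencies removed: $b$ no longer depends on the states, and $p'$ no longer depends on $a$. We now state the first main result.

\begin{theorem}\label{thm:char}
Let $S_a$ and $U_b$ be finite, and let $K\in\N\cup\{\infty\}$. The following are equivalent:
\begin{itemize}
\item[(a)] $S_a$ is valid over every network with sensor jitter less than $K$;
\item[(b)] for all $n,k\in\N$ with $k\le K$, $S_a$ is valid over at least one network with actuator jitter at least $n$ and sensor jitter at least $k-1$;
\item[(c)] there is a network relation of order $K$.
\end{itemize}
If they hold, the interface can be chosen to send $b_t=\psi(a_t)$ and to store only the last measurement and the last report. If $S_b$ is finite and the pairs of states with $\varepsilon$-close outputs are given, the conditions are decidable.
\end{theorem}
All proofs of the theorems and of the corollary are collected in the Appendix.

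The case $K=\infty$ describes validity over all networks, and $K=1$ describes validity over all networks with constant sensor delay. By (b), a network relation is already forced when the jitters grow without bound, however small they remain relative to the delays.

For partition-based abstractions, necessity holds even if the concrete controller is not obtained through an interface. In the next theorem, a \emph{specification} is an LTL formula over the propositions ``the output is $p$'', $p\in X_a$, and ``$t-\sigma(t)=n$'', $n\in\N_0$. It is \emph{enforceable} over $N$ if some controller satisfies it for all delay patterns and all runs.

\begin{theorem}\label{thm:frr}
Let $S_a$ and $U_b$ be finite. Suppose that $X_a\subseteq Y$ and that $H_a$ is the inclusion, so that $H_b$ acts as a quantizer. The following are equivalent:
\begin{itemize}
\item[(a)] over every network, every specification enforceable on $S_a$ is enforceable on $S_b$;
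\item[(b)] the same holds over some networks of arbitrarily large actuator jitter;
\item[(c)] $H_b(x_0)=p_0$, and there are a map $\psi:U_a\to U_b$ and a set $Z\subseteq H_b^{-1}(X_a)$ containing $x_0$ such that, for all $x\in Z$ and $a\in U_a$,
\[
\Post_{\psi(a)}(x)\subseteq Z,\qquad H_b\big(\Post_{\psi(a)}(x)\big)\subseteq\Post_a(H_b(x)).
\]
\end{itemize}
\end{theorem}
Condition (c) says that $H_b$ is a feedback refinement relation \cite{RWR17} from $S_b$, restricted to $Z$ and driven through $\psi$, to $S_a$.

\begin{remark}\label{rem:start}
The implications from (b) to (c) also hold for systems that start at rest with a preloaded ZOH. Suppose that all commands before time $0$ are fixed inputs under which $p_0$ and $x_0$ are their own only successors. The pattern $\sigma(t)=t-\Nc_{\max}$ keeps both systems at rest until time $\Nc_{\max}$. The commands sent up to then take the place of the early commands, and the proofs apply with time shifted by $\Nc_{\max}$.
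\end{remark}

\section{Prolonged Delays and Complexity Analysis}\label{sec:const}
In this section both systems are finite and $\varepsilon=0$.

\subsection{Constant delays}
Prolonging all delays, as in \cite[Subsection 6.2]{ZMKA}, gives a network $(r,r,m,m)$ with round-trip delay $d=r+m$. Index the commands by the time at which they are applied. Definition \ref{def:int} then describes a game $\Gamma_d$ between the interface and an opponent, with two kinds of rounds:
\begin{itemize}
\item in \emph{command round} $j\ge0$, the opponent picks $a_j$ and then the interface picks $b_j$;
\item in \emph{state round} $i\ge0$, the opponent picks $x_{i+1}\in\Post_{b_i}(x_i)$ and then the interface picks $p_{i+1}\in\Post_{a_i}(p_i)$.
\end{itemize}
These rounds take place at times $j-m$ and $i+1+r$, respectively, and a state round comes first in case of a tie. Therefore
\begin{equation}\label{eq:order}
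\text{command round $j$ precedes state round $i$}\iff j\le i+d .
\end{equation}
The interface wins if $H_a(p_i)=H_b(x_i)$ for all $i$, and correct interfaces correspond to winning strategies. We call the set of all $d\in\N_0$ for which the interface can win $\Gamma_d$ the \emph{delay spectrum} of $(S_a,S_b)$.

\begin{theorem}\label{thm:spec}
A set $E\subseteq\N_0$ is the delay spectrum of a pair of finite systems if and only if $d\in E$ can be decided in deterministic time $2^{O(d)}$.
\end{theorem}

For example, there is a fixed abstraction of a fixed finite plant that is valid exactly when the delay is zero or a prime number.

\begin{remark}\label{rem:det}
Nondeterminism of both systems is essential here. If $S_b$ is deterministic, the spectrum is upward closed: in $\Gamma_{d+1}$ the interface computes the states of the plant itself, runs its strategy for $\Gamma_d$, and postpones each report. If $S_a$ is deterministic, the spectrum is downward closed: the reports are forced, and in $\Gamma_d$ the interface runs its strategy for $\Gamma_{d+1}$ on postponed measurements.
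\end{remark}

\subsection{Classes of networks}
\begin{theorem}\label{thm:dich}
Let $\mathcal N$ be an infinite set of networks with sensor jitter zero. Consider the problem of deciding, for finite systems $S_a$ and $S_b$, whether $S_a$ is valid over every $N\in\mathcal N$.
\begin{itemize}
\item[(a)] If the actuator jitter is unbounded on $\mathcal N$, the problem is NP-complete.
\item[(b)] If it is bounded on $\mathcal N$, the problem is undecidable, even for pairs with $S_a\AS^0S_b$.
\end{itemize}
\end{theorem}

The construction behind (b) also applies to the networked models of \cite{ZMKA} themselves. For $1\le m\le M$, write $\mathcal L_{m,M}(S)$ for their system $\mathcal L(S,1,1,m,M)$. Its state consists of a state of $S$, which determines the output, and of the last $M$ commands with their delays. In each transition, $S$ moves under the newest command that has arrived, and the new command receives a nondeterministic delay in $[m;M]$. Initially all stored commands equal one arbitrary input and have delay $M$. An alternating simulation between such models has access to all of this information, and it need not match the delays on the two sides.

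\begin{corollary}\label{cor:L}
For finite systems with $S_a\AS^0S_b$, it is undecidable whether $\mathcal L_{m,M}(S_a)\AS^0\mathcal L_{m,M}(S_b)$ holds for all $1\le m\le M$.
\end{corollary}

\section{Examples}
\begin{example}[Bisimulation is not preserved]\label{ex:toggle}
Sample the plant $\dot\xi=\upsilon$, $\upsilon\in\{0,1\}$, with period $1$. This gives $x'=x+b$ on $\R$. Let the output be $H_b(x)=\lfloor x\rfloor\bmod2$, with the discrete metric. Let $S_a$ have states and inputs $\{0,1\}$, dynamics $p'=a$, and output $p$. As in \cite{ZMKA}, let all states be initial. The relation $p=H_b(x)$ is an alternating bisimulation, with inputs matched by $b\equiv a+p\pmod 2$.

Nevertheless, $\mathcal L_{1,2}(S_a)\AS^\varepsilon\mathcal L_{1,2}(S_b)$ fails for every $\varepsilon<1$. Start the abstraction at $p=0$ with stored input $0$, and send $1$ forever. Every resulting output sequence has the form $0\cdots0111\cdots$. A simulation relation would yield a strategy for the plant that enforces this form. But the network can apply any command twice, by giving it delay $1$ and its successor delay $2$, and it can also apply the initial input twice. Applying $b=1$ twice makes the output fall from $1$ to $0$ in one of the two steps. So the strategy never uses $b=1$, and the output remains $0$, a contradiction.

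Hence \cite[Theorem 5.1 and Corollary 5.2]{ZMKA} do not hold as stated. Their proof selects one concrete input for all related pairs of states, which alternating simulation does not provide. The equal-input variant in \cite[Subsection 5.1]{ZMKA} is not affected.
\end{example}

\begin{example}[Equal inputs do not suffice for refinement]
Let $x'\in x/4+b+[-\frac12,\frac12]$ with $b\in\{0,1\}$, $x_0=0$, and output $x\in\R$. Take $S_a$ as above, with $p_0=0$. It records the last input, in the manner of the abstractions in \cite{ZTA17}. The relation $|x-p|\le1$ is an alternating $1$-approximate simulation with $b=a$. However, $x'=\frac12$ is a successor of $x_0$ under both inputs, whereas $p'$ depends on the input. So no state covers $(0,0,1,\frac12)$, whatever $\psi$ and $\varepsilon$ are. By Theorem \ref{thm:char}, $S_a$ is invalid over every network with sufficiently large actuator jitter.
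\end{example}

\begin{example}[Comparison with feedback refinement]
A feedback refinement relation assigns to each $x$ a nonempty set $Q(x)\subseteq X_a$ with $Q(\Post_a(x))\subseteq\Post_a(p)$ for all $p\in Q(x)$ and $a\in U_a\subseteq U_b$. If it relates the initial states, and related states have $\varepsilon$-close outputs, then it is a network relation of order $\infty$, because any $p'\in Q(x')$ covers. The converse fails in general. Let $S_b$ be a self-loop and $S_a$ a cycle of length two, both with one input and the same constant output. There is no such $Q$, but the full relation is a network relation of order $\infty$, since $\ell$ determines $p'$.
\end{example}

\section{Relationship to Adjacent Work}
The closest results are the sufficient conditions of \cite{ZMKA,KRZ16}. In particular, \cite[Subsection 5.1]{ZMKA} observes that a state-dependent input map cannot simply be moved across the network, and assumes a static one. Theorem \ref{thm:char} shows that, when validity over all networks is required, no amount of memory or prediction can replace a static input map.

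Reissig, Weber, and Rungger \cite{RWR17} prove that feedback refinement is necessary when the refined controller is required to be the symbolic controller composed with a static quantizer. Calbert, Mattenet, Girard, and Jungers \cite{CMGJ24} characterize memoryless refinement. In both works the structure of the refinement is prescribed, whereas in Section \ref{sec:char} it is derived from the presence of the network. We borrow the term interface from \cite{GP09}.

For a fixed specification, control under a constant delay is studied in \cite{CFL21,FKWZ25}, the latter building on the delay games of \cite{KZ16}. There, winning is monotone in the delay, and a computable delay is decisive for all larger ones. Theorems \ref{thm:spec} and \ref{thm:dich} show that both properties are lost when two delayed systems are compared. Simulation games with several buffers can also be undecidable \cite{HHK18}, but their buffers only help the simulating player.

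Our lower bounds use the standard technique in which one player writes a computation and the other points to a local error; see \cite{KZ16} for its use in delay games. The additional ingredient is a two-sided test by which a fixed automaton checks that two positions are exactly one round trip apart. Each half of the test resembles a distance-bounding protocol \cite{BC93}.

\section{Discussion and Conclusions}
For plants with finitely many inputs, we have characterized the finite abstractions that are valid over every network in the sense of Definition \ref{def:int}. They are the ones that admit a network relation of order $\infty$. For finite nondeterministic systems and constant sensor delays, we have also shown that no decidable characterization exists over an infinite class of networks with bounded actuator jitter.

The characterization requires the abstraction to be faithful for each delay pattern separately. We have not characterized soundness for specifications on the outputs alone. Other open cases are plants with infinitely many inputs, stochastic plants, and actuators that have memory or send acknowledgments.

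\section{Appendix}
The next lemma shows that a network with large jitter can extract a static input map from any sequence of commands. Let $n=|U_a|$, and let the \emph{probing sequence} $(a^*_t)_{t\in\mathbb Z}$ run through $U_a$ with period $n$. Put $J(L)=L\,(1+n|U_b|^n)$.

\begin{lemma}\label{lem:probe}
Let $L\in\N$, consider a network with actuator jitter at least $J(L)$, and let $b_t\in U_b$, $t\in[-\Nc_{\max};0]$, be arbitrary. There is a map $\psi:U_a\to U_b$ such that every word $w_0\cdots w_{s-1}$ over $U_a$ with $s\le L$ admits a nondecreasing $\sigma$ satisfying \eqref{eq:pattern} and
\[
\sigma(t)\le0,\qquad a^*_{\sigma(t)}=w_t,\qquad b_{\sigma(t)}=\psi(w_t)\qquad(0\le t<s).
\]
\end{lemma}
\begin{proof}
The interval $[L-\Nc_{\max};-\Nc_{\min}]$ contains $L|U_b|^n$ disjoint blocks of $n$ consecutive integers. On each block, $a^*_t\mapsto b_t$ defines a map $U_a\to U_b$. Some map $\psi$ occurs on at least $L$ blocks. For $t<s$, let $\sigma(t)$ be the position of $w_t$ in the $(t+1)$-th of these blocks. Then
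\[
t-\Nc_{\max}\le L-\Nc_{\max}\le\sigma(t)\le-\Nc_{\min}\le t-\Nc_{\min}.
\]
For $t\ge s$, put $\sigma(t)=t-\Nc_{\min}$. The resulting map is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Clearly (a) implies (b).

\emph{(c) implies (a).} The interface sends $b_t=\psi(a_t)$. It stores the last time stamp $s$ and a pair $(p,x_s)\in R$, initially $0$ and $(p_0,x_0)$, and it reports $p$. Suppose a stamp $s'>s$ arrives. By \eqref{eq:pattern}, $\ell=s'-s$ exceeds the sensor jitter by at most one, so $\ell\le K$. Also $x_{s'}\in\Reach^\ell_\psi(x_s)$. The interface replaces $p$ by a state $p'$ that covers $(p,x_s,\ell,x_{s'})$ and satisfies $(p',x_{s'})\in R$. By covering, there is a run from $p$ to $p'$ under $a_{\sigma(s)}\cdots a_{\sigma(s'-1)}$ that is $\varepsilon$-close to $x_s,\ldots,x_{s'}$. The stamps tend to infinity, so these runs concatenate to the run required in Definition \ref{def:int}.

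\emph{(b) implies (c).} Fix $\psi$ for the moment. Let $R^0=X_a\times X_b$. Let $R^{h+1}$ consist of the pairs $(p,x)$ such that, for all integers $1\le\ell\le K$ and all $x'\in\Reach^\ell_\psi(x)$, some $p'$ with $(p',x')\in R^h$ covers $(p,x,\ell,x')$. These sets decrease. Their intersection $R_\psi$ has the closure property of Definition \ref{def:rel}: since $X_a$ is finite, for given $(p,x)\in R_\psi$, $\ell$, and $x'$, a single $p'$ works for infinitely many $h$. By induction, $R_\psi$ contains every set with that property. Thus (c) holds if and only if $(p_0,x_0)\in R_\psi$ for some $\psi$.

The \emph{rank} of a pair $(p,x)\notin R_\psi$ is the least $h$ with $(p,x)\notin R^h$. For each such pair, fix a \emph{challenge} $(\ell,x')$ witnessing $(p,x)\notin R^h$. For every $p'$ that covers $(p,x,\ell,x')$, the pair $(p',x')$ lies outside $R_\psi$ and has smaller rank. Define
\[
L_\psi(p,x)=\ell+\max\{L_\psi(p',x')\mid p'\text{ covers }(p,x,\ell,x')\},
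\]
where $\max\emptyset=0$. This number is finite, by induction on the rank and finiteness of $X_a$.

Suppose that (c) fails, and let $L=\max_\psi L_\psi(p_0,x_0)$ and $k=\min\{K,L\}$. By (b), there is a correct interface over a network with actuator jitter at least $J(L)$ and sensor jitter at least $k-1$. Feed it the probing sequence. Since $\rho(t)=0$ for $t\le0$, its commands $b_t$, $t\le0$, are the same in all executions. Let $\psi$ be the map that Lemma \ref{lem:probe} associates with them.

We construct the measurements first and choose the applied inputs afterwards. Put $s_0=0$ and $(p^0,x^0)=(p_0,x_0)$. Given $(p^{h-1},x^{h-1})\notin R_\psi$, let $(\ell_h,x^h)$ be its challenge and let $s_h=s_{h-1}+\ell_h$. Let $p^h$ be the report at time $s_h+\Ns_{\min}$ when the new measurements received until then are exactly $(s_i,x^i)$, $i\in[1;h]$, arriving at times $s_i+\Ns_{\min}$. If $p^h$ covers $(p^{h-1},x^{h-1},\ell_h,x^h)$, the rank has decreased and we continue. We therefore reach an index $g$ at which $p^g$ does not cover, and $s_g\le L$ by the definition of $L_\psi$.

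For $h<g$, choose any word $w^h\in U_a^{\ell_h}$ together with a run from $x^{h-1}$ to $x^h$ under $\psi(w^h)$. For $h=g$, choose a word and a run that witness the failure of covering. Let $\sigma$ be given by Lemma \ref{lem:probe} for the word $w^1\cdots w^g$. Put $s_{g+i}=s_g+i$ for $i\ge1$, and let $\rho(t)$ be the largest $s_h$ not exceeding $\max\{0,t-\Ns_{\min}\}$. Consecutive stamps differ by at most $k$, so $(\rho,\sigma)$ is a delay pattern.

Under this pattern the first $s_g$ inputs of the plant are $\psi(w^1\cdots w^g)$. Hence the concatenation of the chosen runs extends to an execution. In this execution the interface reads exactly the measurements and commands used above, so it reports $p^1,\ldots,p^g$. Correctness now gives a run from $p^{g-1}$ to $p^g$ under $w^g$ that is $\varepsilon$-close to the last chosen run. This contradicts the choice of that run.

\emph{Decidability.} Let $S_b$ be finite, and fix $\psi$, $p$, and $x$. To each word $w\in U_a^\ell$ and each run from $x$ under $\psi(w)$, associate the pair $(x',P)$, where $x'$ is the endpoint of the run and $P$ is the set of endpoints of the $\varepsilon$-close runs from $p$ under $w$. Let $\Omega_\ell$ be the set of these pairs. Its projection to $X_b$ is $\Reach_\psi^\ell(x)$, and $p'$ covers $(p,x,\ell,x')$ if and only if $p'\in P$ whenever $(x',P)\in\Omega_\ell$. The set $\Omega_{\ell+1}$ is computed from $\Omega_\ell$ by appending one transition. So only the values of $\ell$ up to the first repetition need to be examined, and the sets $R^h$ can be computed until they stabilize. There are finitely many maps $\psi$ to try.
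\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frr}]
Under (c), apply $H_b$ to the measurements of a controller of $S_a$, and apply $\psi$ to its commands. The plant stays in $Z$, and its output sequence is a closed-loop run of $S_a$ with the same delay pattern. Thus (c) implies (a), which implies (b).

Suppose that (c) fails. For each $\psi$, it fails in particular when $Z$ is the set of states reachable from $x_0$ with inputs in $\psi(U_a)$. Hence there are a finite word $w^\psi$ and a run from $x_0$ under $\psi(w^\psi)$ whose output sequence is not a run of $S_a$ from $p_0$ under $w^\psi$. Let $L\ge1$ bound the lengths of these words, and take any network with actuator jitter at least $J(L)$.

Let $\varphi$ state that the first $L+1$ outputs form a run of $S_a$ from $p_0$ under $a^*_{\sigma(0)}\cdots a^*_{\sigma(L-1)}$. This is a condition on finitely many propositions at finitely many times, so it is a specification. The probing sequence enforces it on $S_a$. Now consider any controller of $S_b$. Its commands up to time $0$ are fixed. Lemma \ref{lem:probe} gives a map $\psi$ and a pattern under which the probing sequence yields $w^\psi$ while the plant receives $\psi(w^\psi)$. The run chosen above then violates $\varphi$. So (b) fails.
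\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
For fixed finite systems, $\Gamma_d$ is a safety game whose positions consist of two states and at most $d+1$ pending pairs of commands. It has $2^{O(d)}$ positions and can be solved in time $2^{O(d)}$. For the converse, let $E$ be decidable in time $2^{O(d)}$.

\emph{Step 1: the machine.} We apply the identity $\mathrm{DTIME}(2^{O(n)})=\mathrm{ASPACE}(n)$ of \cite{CKS81} to the unary encoding of $E$. After adding a clock and compressing the tape, we obtain an alternating Turing machine $\mathcal A$ with the following property. Started on a circular tape of $d\ge4$ cells, with the head on a distinguished cell $0$ and all other cells blank, it halts on every branch, and it accepts if and only if $d\in E$. We may assume that every step moves the head by one cell, that the first step moves it to the right, and that after halting the head keeps moving right in its halting state. Each step is determined by two bits $e$ and $f$, of which universal states use only $e$ and existential states use only $f$.

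A \emph{cell content} $\gamma$ is a tape symbol, together with the state if the head is present. Write $z=(\gamma,e,f)$. Let $F(z_-,z,z_+)$ be the next content of the middle one of three adjacent cells, where a head uses the bits of its own cell. The value is arbitrary if more than one head is present. The \emph{initial word} of length $d$ is the initial content of cell $0$ followed by $d-1$ blanks.

Suppose that $\gamma_0\cdots\gamma_{d-1}$ is the initial word, that $z_{-1}$ is blank, and that
\begin{equation}\label{eq:rule}
\gamma_{t+d}=F(z_{t-1},z_t,z_{t+1})\qquad(t\ge0).
\end{equation}
By induction, heads occur exactly at positions $0=t_0<t_1<\cdots$ with $t_{h+1}=t_h+d\pm1$. These positions are at least three apart. The tape symbol at position $t$ is that of cell $t\bmod d$ after the steps made at positions before $t$. So the sequence describes the computation of $\mathcal A$ on $d$ cells with the choices $(e_{t_h},f_{t_h})$.

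\emph{Step 2: the monitor.} The players will choose the following data, all of which are bits except the cell content $\gamma_i$:
\[
\begin{array}{l|cc}
 &\text{opponent}&\text{interface}\\\hline
\text{command round }i& a_i=(\mu_i,\alpha_i,e_i)& b_i=(\gamma_i,\beta_i,f_i)\\
\text{state round }i&(\kappa_i,\omega_i)&\nu_i
\end{array}
\]
The data with index $i$ form the $i$-th \emph{letter}. The bits $\mu$ and $\kappa$ serve as marks. Let $j_1$ be the first index with $\mu_{j_1}=1$, let $i_2$ be the first positive index with $\kappa_{i_2}=1$, and let $j_2$ be the first index greater than $\max\{j_1,i_2\}$ with $\mu_{j_2}=1$. The pairs $(0,j_1)$ and $(i_2,j_2)$, when they exist, are the opponent's \emph{claims}. A claim $(i,j)$ is meant to assert that $j-i=d$. It \emph{passes} if
\begin{equation}\label{eq:test}
\beta_j\ne\omega_i\qquad\text{and}\qquad\alpha_{j+1}=\nu_i .
\end{equation}
The \emph{monitor} reads the letters in the order of their indices. It raises an alarm as soon as the letters read show that $(0,j_1)$ passes and that one of the following holds:
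\begin{itemize}
\item[(A1)] $j_1<4$ and $j_1\notin E$;
\item[(A2)] $j_1\ge4$, and either $\gamma_0\cdots\gamma_{j_1-1}$ is not the initial word or some $\gamma_t$ contains a rejecting state;
\item[(A3)] $j_1\ge4$, the claim $(i_2,j_2)$ passes, and $\gamma_{j_2-1}\ne F(z_{i_2-2},z_{i_2-1},z_{i_2})$.
\end{itemize}
Only boundedly many letters and flags have to be stored. Hence the monitor is a deterministic finite automaton, independent of $d$, with state set $Q$, initial state $q_0$, transition map $\delta$, and an absorbing alarm state.

\emph{Step 3: the systems.} Let $U_a$ and $U_b$ be the sets of values of $a_i$ and $b_i$. Put $X_b=(U_b\times\{0,1\}^2)\cup\{x_0\}$ and $\Post_b(x)=\{b\}\times\{0,1\}^2$, and let $H_b$ be the identity. Put $X_a=Q\times X_b\times\{0,1\}$, $p_0=(q_0,x_0,0)$, and
\[
\Post_a(q,x,\nu)=\big\{\big(\delta(q,(a,x',\nu')),x',\nu'\big)\ \big|\ x'\in X_b\setminus\{x_0\},\ \nu'\in\{0,1\}\big\}.
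\]
The output of $(q,x,\nu)$ is a new symbol $\bot$ if $q$ is the alarm state, and is $x$ otherwise. In state round $i$ the opponent chooses $x_{i+1}=(b_i,\kappa_i,\omega_i)$. The interface must copy this value, so its only choice is $\nu_i$. It wins if and only if the alarm is never raised.

\emph{Step 4: the interface wins if $d\in E$.} Consider the following strategy $\Theta$, which does not refer to $d$.
\begin{itemize}
\item It writes the initial word until the mark $j_1$ appears. If $j_1\ge4$ and $j_1\in E$, it continues by \eqref{eq:rule} with $j_1$ in place of $d$, taking the bits $f$ from an accepting strategy of $\mathcal A$ on $j_1$ cells.
\item For each claim $(i,j)$, it plays $\beta_j=\omega_i$ if state round $i$ precedes command round $j$, and it plays $\nu_i=1-\alpha_{j+1}$ if command round $j+1$ precedes state round $i$.
\end{itemize}
All other choices are fixed arbitrarily. The second rule is well defined: in both cases the marks that determine the claim have been seen when the move is due, and the two claims involve different bits of the interface.

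Consider finitely many initial letters whose rounds are ordered by \eqref{eq:order} and in which the interface follows $\Theta$. Any claim that is tested within these letters and has $j-i>d$ fails the first part of \eqref{eq:test}. Any such claim with $j-i<d$ fails the second part. An alarm therefore requires $j_1=d\in E$, which excludes (A1) and, by the first rule, (A2). In (A3) we would have $j_2-i_2=d$, and then \eqref{eq:rule} with $t=i_2-1$ contradicts the required inequality. So these letters raise no alarm.

\emph{Step 5: the opponent wins if $d\notin E$.} By \eqref{eq:order}, the opponent can play $\omega_i=1-\beta_{i+d}$ and $\alpha_{i+d+1}=\nu_i$ for all $i$. Then every claim with $j-i=d$ passes. The opponent sets $j_1=d$. If $d<4$, then (A1) applies, and if $d\ge4$ and the initial word is wrong, then (A2) applies.

Otherwise the opponent takes the bits $e$ from a strategy that forces $\mathcal A$ to reject. If the interface always obeys \eqref{eq:rule}, then (A2) eventually applies. If it first violates \eqref{eq:rule} at $\gamma_{t+d}$, the opponent sees this at the end of command round $t+d$. Command round $t+d+1$ and state round $t+1$ are both still to come. The opponent marks $j_2=t+d+1$ and $i_2=t+1$, and (A3) applies.
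\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
(a) By Theorem \ref{thm:char} with $K=1$, the problem is to decide whether a network relation of order one exists. A guessed pair $(\psi,R)$ can be checked in polynomial time.

For hardness, take a 3-CNF formula. Let $U_a$ be its set of variables and $U_b$ its set of literals. The system $S_a$ stores and outputs its last input. The system $S_b$ stores its last three inputs, or all of them if there have been fewer. It outputs $\bot$ if these are the negations of the three literals of a clause, and otherwise it outputs the variable of its last input. Both initial states have the same special output. If a network relation exists, the outputs under $w$ and $\psi(w)$ agree for all words $w$. Then $\psi$ selects one literal of each variable, and making these literals true satisfies every clause. Conversely, a satisfying assignment gives such a $\psi$, and the pairs of states reached under $w$ and $\psi(w)$ form a network relation.

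(b) Let $J$ bound the actuator jitter on $\mathcal N$. Given a Turing machine $T$, let $E$ consist of $0,1,2,3$ and of all $d$ such that $T$ does not halt on the empty input within $d$ steps. Then $E=\N_0$ if $T$ does not halt, and $E$ is finite otherwise. A machine $\mathcal A$ and a monitor for $E$, as in the previous proof, can be computed from $T$.

Add a \emph{reset flag} and a \emph{parity bit} to each symbolic command, and a \emph{tag} in $[0;J]$ to each concrete command. The letter of time $t$ now contains the commands applied at time $t$. Define a new monitor, which ignores the tags, as follows.
\begin{itemize}
\item It is idle until it reads a reset. Every letter with a reset opens an \emph{epoch}, on which the old monitor is run afresh, with that letter having index $0$.
\item If a letter after the first reset has the same parity bit as its predecessor, the monitor is switched off permanently before processing that letter.
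\item It enters its absorbing alarm state once the old monitor has raised an alarm in $J+1$ epochs.
\end{itemize}
Build $S_a$ and $S_b$ from this monitor as in Step 3. Let $N=(r,r,m,M)$ with $M-m\le J$.

\emph{Claim 1: if $[r+m;r+M]\subseteq E$, then $S_a$ is valid over $N$.}
The interface gives the command sent at time $k$ the tag $k\bmod(J+1)$. The state $x_{t+1}$ contains the tag of $b_{\sigma(t)}$, and $\sigma(t)\in[t-M;t-m]$. So, on receiving $x_{t+1}$, the interface knows $\sigma(t)$ and $a_{\sigma(t)}$. It reports an $a_{\sigma(t)}$-successor of its previous report that copies $x_{t+1}$. It remains to avoid the alarm.

Every symbolic command with a reset starts a new copy of $\Theta$. That copy answers this command and the following ones, up to but excluding the next reset. Commands before the first reset are answered by a fixed input, apart from the tag. The state rounds of an epoch are given to the copy started by the command that opened the epoch.

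Suppose that the alarm is raised. From the first applied reset until the alarm, no command is applied twice in succession, since that would switch the monitor off. Hence $t-\sigma(t)$ is nonincreasing during this period, and it drops at most $J$ times. In one of the $J+1$ epochs it therefore has a constant value $c\in[m;M]$, from the start $t_0$ of the epoch until the alarm of that epoch. The letters in question come from consecutive commands, all answered by one copy of $\Theta$. Their command round $j$ takes place at time $t_0-c+j$, and their state round $i$ at time $t_0+i+1+r$. This is the order \eqref{eq:order} with $d=c+r\in E$, and Step 4 excludes an alarm. This contradiction proves the claim.

\emph{Claim 2: if $r+M\notin E$, then $S_a$ is not valid over $N$.}
The opponent uses $\sigma(t)=t-M$ and alternates the parity bit. Within each epoch the rounds are ordered by \eqref{eq:order} with $d=r+M$. The opponent opens an epoch, forces an alarm in it by Step 5, and repeats this until $J+1$ epochs have had an alarm. So no interface is correct.

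Since $\mathcal N$ is infinite, $r+M$ is unbounded on $\mathcal N$. By the two claims, $S_a$ is valid over all of $\mathcal N$ if and only if $T$ does not halt. Finally, $0\in E$, so Claim 1 for the network with zero delays gives $S_a\AS^0S_b$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:L}]
Take the systems of the previous proof with $J=0$. The relation $\mathcal L_{m,M}(S_a)\AS^0\mathcal L_{m,M}(S_b)$ holds if and only if the simulating player wins the corresponding simulation game. By \eqref{eq:test}, no alarm is raised on the first letter of an epoch. So if the first reset command is applied twice in succession, the monitor is switched off, and $S_a$ can copy the outputs of $S_b$ forever.

Let $m<M$. The simulating player chooses the successors in $\mathcal L_{m,M}(S_a)$, and with them the symbolic delays. If the initial command carries a reset, it uses delay $M\ge2$ throughout. Otherwise it gives delay $M-1$ to the first reset command and delay $M$ to all others. In both cases the first reset is applied twice, so the relation holds.

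Let $m=M=d$. The simulation game is $\Gamma_d$ with the restriction that the first $d$ command rounds are identical. If $d\notin E$, the opponent chooses an initial command without a reset and then wins as in Claim 2. If $d\in E$, the strategy of Claim 1 wins and respects the restriction, unless $d\ge2$ and the initial command carries a reset. In that remaining case the reset is applied twice, and any initial input wins.

Thus the relation holds for all $1\le m\le M$ if and only if $E=\N_0$, that is, if and only if $T$ does not halt.
\end{proof}

\end{document}
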